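# On the equivalence of minibatch streaming PCA and GROUSE

Claude

*Autonomous unpublished manuscript*

## Abstract

Balzano (2022) proved that an update of Oja's algorithm on one data vector is a GROUSE update with a different step size. We extend this equivalence to batches of any size and to general rotation-equivariant algorithms, and we determine its cost. Consider a $k$-dimensional estimate in $\mathbb R^d$ and a batch of $b$ vectors, no two of them orthogonal. Let $p\le\min(b,k)$ and $q\le\min(b,d-k)$ be the ranks of the projections and of the residuals of the batch. We characterize the subspaces that single-vector GROUSE can reach on these vectors by choosing only their order and scalar step sizes. Each is reached exactly in at most $pq+9\min(p,q)$ steps, and almost all need at least $pq$. In particular, when $k\le b\le d-k$, a generic minibatch update equals $k$ cyclic passes of GROUSE followed by $k$ more steps. Repeating the data is necessary: for $k\ge2$ in this range, a generic block GROUSE update needs at least $k(b+1)/2$ single-vector steps, and no sequence of block Oja updates on the same batch reproduces it.

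## 1 INTRODUCTION

Oja's algorithm (Oja, 1982) estimates a principal subspace by Euclidean gradient steps followed by orthonormalization. GROUSE (Balzano et al., 2010) follows geodesics of the Grassmannian. Balzano (2022, Theorem 1) showed that every run of Oja's algorithm is, after a change of step sizes, a run of GROUSE and also a run of projected gradient descent on the Frobenius objective (PGF). That theorem treats three algorithms, each reading one vector per update. Its author asks for a general theory that would replace comparisons made one pair at a time.

This paper gives such a theory for updates of arbitrary rank. As in the earlier theorem, the algorithms share their initialization and raw data, step sizes are scalars, and the resulting subspaces must be exactly equal. The one new freedom is that GROUSE may revisit vectors of the current batch, and we prove that this freedom is needed.

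Our main theorem identifies every subspace that GROUSE can reach in this way. It also gives the number of steps required, with the optimal leading constant. We draw two consequences. First, GROUSE reproduces a large class of streaming algorithms, including algorithms that carry internal state. Second, the direct block analogue of Balzano's theorem is false.

## 2 PROBLEM FORMULATION

Let $\mathcal G(d,k)$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb R^d$, with $0<k<d$. A minibatch algorithm holds an estimate $\mathcal U\in\mathcal G(d,k)$ with orthonormal basis $U$. It reads a batch $X=[x_1\ \cdots\ x_b]$ of nonzero vectors and returns a new subspace. Write $\mathcal S=\operatorname{span}(X)$. The weights and residuals of the batch, and their ranks, are

$$W=U^TX,\qquad R=X-UW,\qquad p=\operatorname{rank}W,\qquad q=\operatorname{rank}R .$$

We call $(p,q)$ the *ranks* of $\mathcal U$. For data in general position, $p=\min(b,k)$ and $q=\min(b,d-k)$.

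Call a subspace *admissible* for $\mathcal U$ if it lies in

$$\mathcal A_{\mathcal S}(\mathcal U)=\{\mathcal V\in\mathcal G(d,k):\ \mathcal U\cap\mathcal S^\perp\subseteq\mathcal V\subseteq\mathcal U+\mathcal S\}. \tag{1}$$

An admissible update keeps the directions of $\mathcal U$ that are orthogonal to the batch, and it takes new directions only from the batch. The second inclusion in (1) is equivalent to $\mathcal U^\perp\cap\mathcal S^\perp\subseteq\mathcal V^\perp$. Hence admissibility is transitive, is preserved by enlarging $\mathcal S$, and is preserved by replacing both subspaces with their orthogonal complements.

Define the *active space* $\mathcal E=\operatorname{span}(UW)\oplus\operatorname{span}(R)$. It contains $\mathcal S$, has dimension $p+q$, and gives an orthogonal decomposition

$$\mathbb R^d=(\mathcal U\cap\mathcal S^\perp)\oplus\mathcal E\oplus(\mathcal U^\perp\cap\mathcal S^\perp). \tag{2}$$

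The admissible subspaces are the sums of $\mathcal U\cap\mathcal S^\perp$ with a $p$-dimensional subspace of $\mathcal E$. Thus $\mathcal A_{\mathcal S}(\mathcal U)$ is a copy of $\mathcal G(p+q,p)$, and its dimension is $pq$. Statements about almost every admissible subspace refer to the uniform measure on this Grassmannian.

### 2.1 Related Work

The closest result is Theorem 1 of Balzano (2022), which is the case $b=1$ for Oja's algorithm and PGF. Cheng et al. (2012) had observed that these two updates change only one direction, within a common plane. Balzano and Wright (2013) identified a modified incremental SVD with GROUSE, also for $b=1$. Wang et al. (2018) showed that Oja's algorithm and GROUSE have the same high-dimensional limit. Zhao et al. (2021) study automatic detection of equivalence for other classes of iterative algorithms.

For updates of higher rank, Tripuraneni et al. (2018) showed that Riemannian SGD and Oja's iteration agree up to terms of second order in the step size. Convergence of Oja's algorithm beyond rank-one updates is studied by Huang et al. (2021) and Gu et al. (2026). We know of no earlier exact simulation of such updates by single-vector steps on the raw data, and of no lower bound for such a simulation.

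Treating the parameters of an eigenvalue algorithm as controls is an established idea; see Helmke and Fuhrmann (2000) and Jordan and Helmke (2002). There the controls are shifts of one matrix, whereas our steps do not commute. Counting the factors needed to generate a Lie group from given one-parameter subgroups is the subject of uniform finite generation (Lowenthal, 1972; Silva Leite, 1991).

Our proof borrows two standard devices. One is Gauss–Jordan elimination in product form. The other, from geometric control, is to conjugate a small move by a large one and take a limit (Jurdjevic and Kupka, 1981). The new point is that a single sweep through the data realizes an entire elimination factor in this limit, so almost no step is wasted.

## 3 ALGORITHMS AND RESULT

Algorithm 1 lists the block versions of the three methods compared by Balzano (2022). Block GROUSE uses the geodesic formula of Edelman et al. (1998), written with the entire functions $\varphi(z)=\cos\sqrt z$ and $\psi(z)=\sin\sqrt z/\sqrt z$. Algorithm 2 is ordinary GROUSE, applied to a sequence of vectors from the batch.

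> **Algorithm 1** Block updates
>
> 1. Given $U$, $X$ and a step size $t>0$, set $A=XX^T$ and $G=(I-UU^T)AU$.
> 2. Return the span of
>    - $U+tAU$ (block Oja), or
>    - $U+tG$ (block PGF), or
>    - $U\varphi(t^2G^TG)+tG\,\psi(t^2G^TG)$ (block GROUSE).

> **Algorithm 2** GROUSE with replay
>
> 1. Take $U$, $X$, indices $i_1,\dots,i_N$ and step sizes $\theta_1,\dots,\theta_N>0$.
> 2. For $n=1,\dots,N$, set $w=U^Tx_{i_n}$, $r=x_{i_n}-Uw$ and $\alpha=\theta_n\|r\|\|w\|$. If $\alpha\ne0$, update
> $$U\leftarrow U+\Big((\cos\alpha-1)\frac{Uw}{\|w\|}+\sin\alpha\,\frac r{\|r\|}\Big)\frac{w^T}{\|w\|}.$$
> 3. Return $\operatorname{span}(U)$.

A *step* means one iteration of Algorithm 2. Put

$$H_i(s)=I+(s-1)\frac{x_ix_i^T}{\|x_i\|^2}.$$

Then $\mathcal U\mapsto H_i(s)\mathcal U$ is Oja's update with the real step size $\eta=(s-1)/\|x_i\|^2$. For $s\ne0$ we call it an *invertible Oja step*. In that case

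$$H_i(s)^{-1}=H_i(1/s),\qquad (H_i(s)\mathcal U)^\perp=H_i(1/s)\,\mathcal U^\perp .$$

Invertible Oja steps preserve the ranks, because they fix $\mathcal S^\perp$ pointwise and map $\mathcal S$ onto itself.

The following lemma restates the geometry behind Balzano's theorem.

**Lemma 1.** *The outcomes of one step on $x_i$ are exactly the members of $\mathcal A_{\operatorname{span}(x_i)}(\mathcal U)$. They consist of the $k$-dimensional subspaces of the form $H_i(s)\mathcal U$ with $s\in\mathbb R$, together with $(\mathcal U\cap x_i^\perp)+\operatorname{span}(x_i)$ when $x_i\not\perp\mathcal U$.*

*Proof.* If $w=0$ or $r=0$, each description gives only $\mathcal U$. Otherwise the admissible subspaces are the sums of $\mathcal U\cap x_i^\perp$ with a line in the plane $\operatorname{span}(Uw,r)$. GROUSE produces every such line as $\alpha$ runs over $(0,\pi]$. Oja's update produces the line through $Uw+\eta\|w\|^2x_i$, which can be any line of that plane except $\operatorname{span}(x_i)$. $\square$

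One step supplies one parameter, while an admissible update has $pq$ parameters. To use the steps efficiently, we group them into sweeps. A sweep first stretches one data direction by a large factor. It then takes a very small step on each of the other vectors, and finally undoes the stretch. The small steps have an appreciable effect only on the stretched direction of the estimate. A sweep therefore moves one direction freely and leaves the others almost fixed, so $p$ sweeps should suffice. The theorem makes this exact and covers all degenerate targets.

**Theorem 1.** *Let $\mathcal U\in\mathcal G(d,k)$, and suppose that $x_i^Tx_j\ne0$ for all $i,j$. Let $(p,q)$ be the ranks of $\mathcal U$, and put $\mu=\min(p,q)$.*

*(a) Algorithm 2 can reach $\mathcal V$ from $\mathcal U$ if and only if $\mathcal V$ is admissible. Every admissible $\mathcal V$ is reached in at most*
$$pq+9\mu$$
*steps. If $\mathcal V$ has the same ranks as $\mathcal U$, all of these can be invertible Oja steps.*

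*(b) Suppose that the first $p$ columns of $W$ are linearly independent, and so are the first $q$ columns of $R$. Then, outside an algebraic subset of $\mathcal A_{\mathcal S}(\mathcal U)$ that does not contain $\mathcal U$, every admissible subspace is reached by*
$$pq+\mu$$
*invertible Oja steps that visit $x_1,\dots,x_{\max(p,q)}$ in cyclic order. This covers almost every admissible subspace, and all those near $\mathcal U$.*

*(c) Almost every admissible subspace requires at least $pq$ steps, whatever the order and the step sizes.*

*Proof.* By Lemma 1 and transitivity, every reachable subspace is admissible. If $pq=0$, only $\mathcal U$ is admissible and there is nothing more to prove.

**Lower bound.** By Lemma 1, a step is either $(\mathcal U,s)\mapsto H_i(s)\mathcal U$ or $\mathcal U\mapsto(\mathcal U\cap x_i^\perp)+\operatorname{span}(x_i)$. Each map is smooth on the open set where its value has dimension $k$. So the set reached in $N$ steps is a finite union of smooth images of open subsets of spaces $\mathbb R^j$ with $j\le N$. It has measure zero in $\mathcal A_{\mathcal S}(\mathcal U)$ when $N<pq$. This proves (c).

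**Reduction.** Rescaling $x_i$ does not change the possible outcomes of a step, so assume $\|x_i\|=1$. By (2) and Lemma 1, steps between admissible subspaces correspond to steps between their intersections with $\mathcal E$. We therefore take $\mathcal E$ as the ambient space and form all complements in it. Then $\dim\mathcal U=p$, $\dim\mathcal U^\perp=q$, and

$$\mathcal U\cap\mathcal S^\perp=\mathcal U^\perp\cap\mathcal S^\perp=0. \tag{3}$$

The target $\mathcal V$ has the same ranks as $\mathcal U$ exactly when it also satisfies (3). Passing to complements exchanges $p$ and $q$, takes steps to steps, and takes invertible Oja steps to invertible Oja steps. For an index set $K$, let $X_K$ be the corresponding submatrix of $X$ and let $\mathcal S_K$ be its span.

**Stage 1: matching the ranks.** Suppose that $0\ne f\in\mathcal V\cap\mathcal S^\perp$. By (3), there is a set $J$ of $q$ indices with $\mathcal U\oplus\mathcal S_J=\mathcal E$. Hence $f+a\in\mathcal U$ for some $a=\sum_{j\in J}a_jx_j$, and $a\ne0$ by (3). Choose $i\in J$ with $x_i^Ta\ne0$.

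Apply $H_i(L)$ with $L$ large. Then remove the coefficients $a_j$, $j\in J\setminus\{i\}$, one at a time. If $\tilde a$ is the current image of $a$, the matrix $H_j(1-a_j/x_j^T\tilde a)$ maps it to $\tilde a-a_jx_j$. Throughout this process,

$$x_j^T\tilde a=L\,(x_i^Ta)(x_i^Tx_j)+O(1),$$

so these matrices are defined and invertible for large $L$. All of them fix $f$. After $q$ steps we have a subspace $\mathcal U'$ that satisfies (3) and contains $f+\lambda x_i$ for some $\lambda$.

We have $x_i\notin\mathcal U'$, since otherwise $f\in\mathcal U'\cap\mathcal S^\perp$. So $\mathcal U''=H_i(0)\mathcal U'$ has dimension $p$ and is the outcome of one more step. It contains $f$, and $\mathcal U''+\mathcal S=\mathcal U'+\mathcal S=\mathcal E$. Moreover, $\mathcal U''\cap\mathcal S^\perp$ is the image of $\mathcal U'\cap(\mathcal S^\perp+\operatorname{span}(x_i))$, which has dimension at most one by (3). Thus $\mathcal U''\cap\mathcal S^\perp=\operatorname{span}(f)$. It follows that $\mathcal V$ is admissible for $\mathcal U''$, whose ranks are $(p-1,q)$.

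This move costs $q+1$ steps and lowers the product of the ranks by $q$. If instead $\mathcal V^\perp\cap\mathcal S^\perp\ne0$, the same move on complements costs $p+1$ steps and lowers the product by $p$. After each move we repeat the reduction, and we continue until $\mathcal V$ satisfies (3).

Each move lowers the nonnegative integer $p+q-\dim\mathcal S$ by one. Initially this integer is at most $\mu$, because $\dim\mathcal S\ge\max(p,q)$. If the final ranks are $(p',q')$, Stage 1 therefore uses at most

$$pq-p'q'+\mu \tag{4}$$

steps. It uses none if the ranks already match.

If $p'q'=0$, we have reached $\mathcal V$. Otherwise we show that $p'q'+8\min(p',q')$ invertible Oja steps finish the task, which together with (4) proves (a). We drop the primes and, passing to complements if necessary, assume $1\le p\le q$.

**Stage 2: choosing coordinates.** We use the following claim.

*Claim. Let $\mathcal Z\cap\mathcal S^\perp=0$, and let $K$ index $\dim\mathcal Z$ linearly independent data vectors. If $\nu=\dim(\mathcal Z\cap\mathcal S_K^\perp)>0$, then at most two invertible Oja steps, with parameters $s$ arbitrarily close to $1$, lower $\nu$ by one.*

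To prove it, let $Z$ be a basis matrix of $\mathcal Z$. The square matrix $X_K^TZ$ has corank $\nu$. So there are nonzero vectors $z\in\mathcal Z\cap\mathcal S_K^\perp$ and $y\in\mathcal Z^\perp\cap\mathcal S_K$. Choose $m$ with $x_m^Tz\ne0$.

If $x_m^Ty=0$, choose $i\in K$ with $x_i^Ty\ne0$ and apply $H_i(s)$ with $s\ne1$. This leaves $\mathcal Z\cap\mathcal S_K^\perp$ unchanged. It replaces $y$ by $H_i(1/s)y\in\mathcal S_K$, whose inner product with $x_m$ is $(1/s-1)(x_i^Ty)(x_i^Tx_m)\ne0$. We may thus assume $x_m^Ty\ne0$.

Now apply $H_m(s)$ with $s\ne1$. This adds $(s-1)(X_K^Tx_m)(x_m^TZ)$ to $X_K^TZ$. The column $X_K^Tx_m$ lies outside the column space of $X_K^TZ$, because $x_m^Ty\ne0$. The row $x_m^TZ$ lies outside its row space, because $x_m^Tz\ne0$. So the rank rises by one, which proves the claim.

By (3), we can choose a set $P$ of $p$ indices with $\mathcal U\cap\mathcal S_P^\perp=0$. These vectors are independent. Since $\dim\mathcal S\ge q$, we can extend $P$ to a set $J$ indexing $q$ independent vectors. Apply the claim repeatedly to the pairs $(\mathcal U^\perp,J)$, $(\mathcal V,P)$ and $(\mathcal V^\perp,J)$ in turn. For each pair, $\nu\le\min(\dim\mathcal Z,\dim\mathcal S_K^\perp)=p$. Trivial intersection is an open condition, so parameters close to $1$ preserve the conditions already obtained. After at most $6p$ steps in total,

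$$\mathcal U\cap\mathcal S_P^\perp=\mathcal V\cap\mathcal S_P^\perp=0,\qquad \mathcal U\oplus\mathcal S_J=\mathcal V\oplus\mathcal S_J=\mathcal E. \tag{5}$$

The steps applied here to $\mathcal V$ are executed at the very end of the run, inverted and in reverse order. It remains to connect two subspaces satisfying (5) in at most $pq+2p$ steps. Relabel so that $P=\{1,\dots,p\}$ and $J=\{1,\dots,q\}$.

**Stage 3: elimination.** By (5), $\mathcal V$ has a basis $V=[v_1\ \cdots\ v_p]$ with $X_P^TV=I$. Also by (5), $\mathcal U$ has a basis $Z_0$ such that every column of $Z_0-V$ lies in $\mathcal S_J$. We construct a factorization

$$E_pF_p\cdots E_1F_1Z_0=V,\qquad E_l=I+\Delta_lx_l^T,\quad \Delta_l\in\mathcal S_J. \tag{6}$$

Here each $E_l$ is invertible, and each $F_l$ is either $I$ or $H_m(2)$ with $m\in P$. Such factors fix $\mathcal S_P^\perp$ pointwise and change vectors only by elements of $\mathcal S_J$. So the current matrix $Z=[z_1\ \cdots\ z_p]$ always has $X_P^TZ$ invertible and $z_j-v_j\in\mathcal S_J$ for all $j$.

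Suppose inductively that $z_j=v_j$ for $j<l$. If $x_l^Tz_l\ne0$, take $F_l=I$. Otherwise note that the first $l-1$ columns of the invertible matrix $X_P^TZ$ are the first $l-1$ coordinate vectors. Hence $x_m^Tz_l\ne0$ for some $m$ with $l<m\le p$, and we take $F_l=H_m(2)$. This fixes $v_1,\dots,v_{l-1}$ and changes $x_l^Tz_l$ to $(x_l^Tx_m)(x_m^Tz_l)\ne0$.

In either case, replace $Z$ by $F_lZ$ and set

$$\Delta_l=\frac{v_l-z_l}{x_l^Tz_l},\qquad \omega_l=Z^Tx_l\in\mathbb R^p .$$

Then $E_l$ fixes $v_1,\dots,v_{l-1}$ and maps $z_l$ to $v_l$. Its determinant is $1/(x_l^Tz_l)\ne0$. This completes the induction and gives (6). The first nonzero entry of $\omega_l$ is in position $l$, so $\omega_1,\dots,\omega_p$ are linearly independent.

**Stage 4: replacing each $E_l$ by a sweep.** Let $\xi=(\sigma,(\tau_j)_{j\in J\setminus\{l\}})\in\mathbb R^q$. For $\varepsilon\ne0$, consider the product of $q+1$ factors

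$$M_l(\varepsilon,\xi)=H_l(\sigma\varepsilon)\Big(\prod_{j\in J\setminus\{l\}}H_j(1+\varepsilon\tau_j)\Big)H_l(1/\varepsilon), \tag{7}$$

which act in the order $l,l+1,\dots,q,1,\dots,l-1,l$. The middle product equals $I+\varepsilon D$, where $D$ is polynomial in $(\varepsilon,\tau)$ and equals $\sum_j\tau_jx_jx_j^T$ at $\varepsilon=0$. Put $\Pi=x_lx_l^T$ and $\Pi'=I-\Pi$, so that $H_l(s)=\Pi'+s\Pi$. Multiplying out gives

$$M_l(\varepsilon,\xi)=\Pi'+\sigma\Pi+(\Pi'+\sigma\varepsilon\Pi)\,D\,(\varepsilon\Pi'+\Pi).$$

Thus $M_l$ extends to a polynomial in $(\varepsilon,\xi)$, and

$$M_l(0,\xi)=I+\Delta(\xi)x_l^T,\qquad \Delta(\xi)=(\sigma-1)x_l+\sum_{j\in J\setminus\{l\}}\tau_j\,(x_j^Tx_l)\,\Pi'x_j .$$

The vectors $x_l$ and $\Pi'x_j$, $j\in J\setminus\{l\}$, form a basis of $\mathcal S_J$, and $x_j^Tx_l\ne0$. So $\xi\mapsto\Delta(\xi)$ is an affine bijection from $\mathbb R^q$ onto $\mathcal S_J$. Choose $\xi_l^*$ with $M_l(0,\xi_l^*)=E_l$. Its first coordinate is $\sigma_l^*=\det E_l\ne0$.

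Define the polynomial map $\Psi:\mathbb R\times\mathbb R^{pq}\to(\mathcal S_J)^p$ by

$$\Psi(\varepsilon,\xi_1,\dots,\xi_p)=M_p(\varepsilon,\xi_p)F_p\cdots M_1(\varepsilon,\xi_1)F_1Z_0-V .$$

By (6), $\Psi(0,\xi^*)=0$. In the coordinates $\Delta_1,\dots,\Delta_p$, the derivative of $\Psi$ with respect to $\xi$ at this point is

$$(\delta_1,\dots,\delta_p)\longmapsto\sum_{l=1}^p\big(E_pF_p\cdots E_{l+1}F_{l+1}\,\delta_l\big)\,\omega_l^T,\qquad \delta_l\in\mathcal S_J .$$

This map is injective, because the $\omega_l$ are independent and the factors are invertible. Its domain and codomain both have dimension $pq$, so it is bijective.

The implicit function theorem now gives $\xi(\varepsilon)\to\xi^*$ with $\Psi(\varepsilon,\xi(\varepsilon))=0$ for all small $\varepsilon$. For small $\varepsilon>0$, every factor in (7) is invertible. We have mapped $Z_0$ exactly to $V$ with at most $p(q+1)+p$ invertible Oja steps. This proves (a).

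**Cyclic order.** For (b), pass to complements if necessary so that $p\le q$. Take $P=\{1,\dots,p\}$ and $J=\{1,\dots,q\}$. The hypothesis says that $\mathcal U$ satisfies its conditions in (5).

Consider the targets $\mathcal V$ that also satisfy (5) and for which Stage 3 has every $F_l=I$. The successive pivots $x_l^Tz_l$ are rational functions of $\mathcal V$, each defined where (5) holds and the earlier pivots are nonzero. All of them equal $1$ at $\mathcal V=\mathcal U$. So these targets form a Zariski open set containing $\mathcal U$. For them Stages 1 and 2 are unnecessary, and only the $p$ sweeps remain. Sweep $l$ ends at index $l$ and sweep $l+1$ starts at index $l+1$, so the $p(q+1)$ steps are in cyclic order. $\square$

The hypothesis on inner products holds almost surely when the batch has a density. It cannot simply be removed. If the $x_i$ are mutually orthogonal, the matrices $H_i(s)$ commute, and invertible Oja steps reach a set of dimension at most $b$.

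## 4 CONSEQUENCES OF EQUIVALENCE

### 4.1 Equivalence for general streaming algorithms

Theorem 1 reduces equivalence with GROUSE to the two inclusions in (1). These can often be checked without a formula for the update. Call an update rule $\Phi$ *equivariant* if $\Phi(Q\mathcal U,QX)=Q\Phi(\mathcal U,X)$ for every orthogonal $Q$. The rule may change from batch to batch and need not be continuous.

**Corollary 1.** *Suppose an algorithm moves from $\mathcal U_n$ to $\mathcal U_{n+1}$ in $\mathcal G(d,k)$ on reading a batch $X_n$ of $b$ vectors, no two of them orthogonal. Suppose that for each $n$ one of the following holds:*

1. *the update is given by an equivariant rule, and no principal angle between $\mathcal U_n$ and $\mathcal U_{n+1}$ equals $\pi/2$;*
2. *$\mathcal U_{n+1}\subseteq\mathcal U_n+\operatorname{span}(X_n)$, and $U_n^TX_n$ has rank $k$.*

*Then GROUSE with replay, started at $\mathcal U_0$, reproduces $\mathcal U_1,\mathcal U_2,\dots$ exactly, using at most $\min(b,k)(b+9)$ steps per batch. For $b=1$, one step per vector suffices.*

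*Proof.* By Theorem 1 and Lemma 1, it suffices to check that each update $\mathcal U\to\mathcal V$ is admissible. In the second case this is immediate, because $\mathcal U\cap\mathcal S^\perp=0$.

In the first case, let $y$ be a unit vector in $\mathcal U\cap\mathcal S^\perp$ or in $\mathcal U^\perp\cap\mathcal S^\perp$. The reflection $I-2yy^T$ preserves $\mathcal U$ and fixes $X$, so it preserves $\mathcal V$. Hence $y\in\mathcal V$ or $y\in\mathcal V^\perp$. The angle condition says that $\mathcal U\cap\mathcal V^\perp=\mathcal U^\perp\cap\mathcal V=0$. So $y\in\mathcal U$ forces $y\in\mathcal V$, and $y\in\mathcal U^\perp$ forces $y\in\mathcal V^\perp$. $\square$

For $b=1$, the first case includes Oja's algorithm and PGF, and recovers their reduction to GROUSE. The second case allows arbitrary internal state. It applies to the truncated incremental SVD and to PAST (Yang, 1995) on any window of data whose weights have rank $k$. It also applies to the block power method (Hardt and Price, 2014). Any guarantee on the subspaces $\mathcal U_n$ then holds unchanged for the corresponding run of GROUSE at the ends of batches.

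The leading term $pq$ in Theorem 1 is optimal for the class of equivariant rules. Indeed, an orthogonal $Q$ that preserves $\mathcal U$ and fixes $X$ also fixes $UW$ and $R$. It therefore fixes $\mathcal E$ pointwise and preserves every admissible $\mathcal V$. So for any such $\mathcal V$, setting $\Phi(Q\mathcal U,QX)=Q\mathcal V$ for all orthogonal $Q$, with no move on other inputs, defines an equivariant rule. Theorem 1(c) applies to almost all of these rules.

### 4.2 Lower bounds for the standard block algorithms

Theorem 1(c) leaves open whether the particular updates in Algorithm 1 are much cheaper than a typical admissible update. The next theorem rules this out for block GROUSE and block PGF. Its proof is in Appendix A.

**Theorem 2.** *Let $b+k\le d$ and $p=\min(b,k)\ge2$. Fix a batch $X$ of rank $b$ with no two columns orthogonal, and put*
$$\rho=(p-1)(b-p)+\frac{p(p+1)}2\ \ge\ \frac{p(b+1)}2 .$$
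*For almost every $(\mathcal U,t)\in\mathcal G(d,k)\times(0,\infty)$, the following hold.*

*(a) Each of the three outputs of Algorithm 1 is reached by $p(b+1)$ steps of Algorithm 2 in cyclic order.*

*(b) The block GROUSE and block PGF outputs each require at least $\rho$ steps, in any order.*

*(c) Neither of these two outputs is produced by any finite sequence of block Oja updates on $X$, even with step sizes of both signs.*

*(d) The block Oja output is not reached by any run of Algorithm 2 that uses each vector at most once.*

The bounds in (a) and (b) always differ by a factor of at most two. For fixed $k$ and large $b$, they place the number of steps per data vector between $k-1-o(1)$ and $k+o(1)$. Parts (c) and (d) show that two direct extensions of Balzano's theorem fail: block Oja cannot imitate the other two block algorithms, and one pass of GROUSE cannot imitate block Oja.

## 5 DISCUSSION AND CONCLUSION

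Single-vector GROUSE reproduces every admissible minibatch update on data with no orthogonal pair. The number of steps needed for almost every such update equals the dimension $pq$ of the admissible set, up to an additive term of order $\min(p,q)$.

The result concerns what step sizes can express, and it does not give a faster implementation. The step sizes depend on the whole batch and on the target. Some are large, and in Oja's parametrization some are negative. Theorems that assume a fixed or small step size therefore do not transfer to the simulated algorithm.

Two questions remain open. One is the exact additive term in Theorem 1. The other is the cost of block Oja itself: we have shown that generically one pass fails and $p(b+1)$ steps suffice, but we have no lower bound of matching order for that update.

# Supplementary Material

## A THEORETICAL DETAILS

We work under the hypotheses of Theorem 2. The main ingredient is a lower bound for any smooth family of linear maps built from the batch.

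**Lemma 2.** *Let $C:\mathbb R^N\to\mathbb R^{b\times b}$ be smooth, with $N<\rho$. Let $\Phi_t(\mathcal U)$ be the output of block PGF or of block GROUSE. For almost every $(\mathcal U,t)$, there is no $s\in\mathbb R^N$ with*
$$(I+XC(s)X^T)\,\mathcal U=\Phi_t(\mathcal U). \tag{8}$$

*Proof.* **A common form for the updates.** Abbreviate $\varphi=\varphi(t^2G^TG)$ and $\psi=\psi(t^2G^TG)$ for block GROUSE, and set $\varphi=\psi=I$ for block PGF. With $M=U^TAU$, we have $G=AU-UM$ and $G^TG=U^TA^2U-M^2$. Whenever $\varphi-tM\psi$ is invertible,

$$\Phi_t(\mathcal U)=\operatorname{span}(U+AUB),\qquad B=t\psi\,(\varphi-tM\psi)^{-1}.$$

Now let $Y$ be any basis matrix of $\mathcal U$, and put $\Gamma=Y^TY$ and $T=X^TY$. A change of basis conjugates $B$. Hence $\Phi_t(\mathcal U)=\operatorname{span}(Y+AYB(Y,t))$, where $B(Y,t)$ is given by the same formula with $M$ replaced by $\Gamma^{-1}T^TT$ and $U^TA^2U$ replaced by $\Gamma^{-1}Y^TA^2Y$. Expanding in $t$ gives

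$$B=tI+t^2\tilde B,\qquad \tilde B(Y,0)=\Gamma^{-1}T^TT .$$

Here $\tilde B$ is a real-analytic matrix divided by $\det(\varphi-tM\psi)$, and this determinant equals $1$ at $t=0$.

**Generic conditions.** Let $Y_\perp$ be the projection of $Y$ onto $\mathcal S^\perp$, and let $\partial$ denote differentiation in $Y$. We claim that the following hold on an open set of pairs $(Y,t)$ of full measure:

1. $B$ is defined, $Y_\perp$ has rank $k$, and $T$ has rank $p$;
2. if $b>k$, then $\tilde B$ has $k$ distinct eigenvalues;
3. the map $\delta\mapsto T\,\partial\tilde B[\delta]$, restricted to $\{\delta\in\mathbb R^{d\times k}:X^T\delta=0\}$, has rank at least $p(p+1)/2$.

The manifold of pairs $(Y,t)$ with $\operatorname{rank}Y=k$ and $t\in\mathbb R$ is connected, since $k<d$. After clearing denominators, each condition is the nonvanishing of a real-analytic function on it. So it suffices to verify each condition at one point, and we take $t=0$.

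Condition 1 holds for generic $Y$, because $d-b\ge k$. For condition 2, take orthonormal eigenvectors $a_1,\dots,a_k\in\mathcal S$ of $A$, with eigenvalues $\lambda_i>0$, and orthonormal vectors $n_1,\dots,n_k\in\mathcal S^\perp$. Let $Y$ have columns $\cos\alpha_i\,a_i+\sin\alpha_i\,n_i$. Then $\tilde B=\operatorname{diag}(\lambda_i\cos^2\alpha_i)$, whose entries are distinct for suitable angles.

For condition 3, take any $Y$ satisfying condition 1. When $X^T\delta=0$, the matrix $T$ does not vary, while $\partial\Gamma[\delta]=\delta^TY_\perp+Y_\perp^T\delta$ ranges over all symmetric matrices. Therefore

$$T\,\partial\tilde B[\delta]=-(T\Lambda T^T)\,T,\qquad \Lambda=\Gamma^{-1}\,\partial\Gamma[\delta]\,\Gamma^{-1},$$

with $\Lambda$ an arbitrary symmetric matrix. The matrices $T\Lambda T^T$ are all the symmetric matrices with range in $\operatorname{span}(T)$, a space of dimension $p(p+1)/2$. Right multiplication by $T$ is injective on this space. This proves the claim.

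Let $\Omega$ be the open set where conditions 1–3 hold and $t\ne0$. On $\Omega$, conditions 2 and 3 also hold with $B$ in place of $\tilde B$.

**Rank of the matching equation.** On $\Omega$, equation (8) implies $(I+XCX^T)Y=(Y+AYB)Q$ for some $k\times k$ matrix $Q$. Projecting onto $\mathcal S^\perp$ gives $Y_\perp=Y_\perp Q$, so $Q=I$. Since $X$ has full column rank, we obtain

$$F(Y,t,s):=C(s)T-TB(Y,t)=0. \tag{9}$$

We show that at every solution of (9) over $\Omega$, the derivative

$$\partial F[\delta]=CX^T\delta-X^T\delta\,B-T\,\partial B[\delta]$$

has rank at least $\rho$. Let $\mathcal T$ be the space of $b\times k$ matrices whose columns lie in $\operatorname{span}(T)$. By condition 3, the image of $\partial F$ meets $\mathcal T$ in dimension at least $p(p+1)/2$. If $b\le k$, this number is already $\rho$.

Suppose $b>k$, so that $p=k$. By (9), $C$ preserves $\operatorname{span}(T)$. It therefore induces a map $\bar C$ on the quotient $\mathbb R^b/\operatorname{span}(T)$, which has dimension $b-k$. Modulo $\mathcal T$, the derivative is $\bar\delta\mapsto\bar C\bar\delta-\bar\delta B$, where the class $\bar\delta$ of $X^T\delta$ is an arbitrary $(b-k)\times k$ matrix.

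Diagonalize $B$ over $\mathbb C$, with distinct eigenvalues $\beta_1,\dots,\beta_k$. The kernel of this map then has dimension

$$\sum_{i=1}^k\dim\ker(\bar C-\beta_iI)\le b-k .$$

So its rank is at least $(k-1)(b-k)$. Adding the dimension of the part of the image inside $\mathcal T$ gives $\operatorname{rank}\partial F\ge\rho$.

**Conclusion.** Near any solution, $\rho$ components of $F$ have independent differentials. The solutions in $\Omega\times\mathbb R^N$ are thus covered by countably many submanifolds of dimension $\dim\Omega+N-\rho<\dim\Omega$. Their projection to $\Omega$ has measure zero. Solvability of (8) depends on $Y$ only through its span, so the exceptional pairs $(\mathcal U,t)$ also have measure zero. $\square$

*Proof of Theorem 2.* The inequality $\rho\ge p(b+1)/2$ follows from $p-1\ge p/2$. In particular, $\rho>b$.

(a) Almost every $\mathcal U$ has ranks $(p,b)$ and satisfies the hypothesis of Theorem 1(b). Each output of Algorithm 1 lies in $\mathcal U+\mathcal S$. It also contains $\mathcal U\cap\mathcal S^\perp$, because $X^TUc=0$ implies $AUc=Gc=0$. So each output is an analytic curve in $\mathcal A_{\mathcal S}(\mathcal U)$, parametrized by $t\ge0$ and starting at $\mathcal U$. Such a curve meets the exceptional algebraic set of Theorem 1(b) only for a discrete set of $t$. For all other $t$, $pb+p$ cyclic steps suffice.

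(b) For almost every $(\mathcal U,t)$, both $\mathcal U$ and the output meet $\mathcal S$ trivially, by condition 1 above. Along a run of Algorithm 2, the sum of the current subspace with $\mathcal S$ can only shrink. Hence every subspace on a run from $\mathcal U$ to the output meets $\mathcal S$ trivially. By Lemma 1, every step of the run is then multiplication by some $H_i(s)$ with $s\in\mathbb R$.

For a fixed sequence of $N$ indices, the product of these matrices has the form $I+XC(s)X^T$, with $C$ polynomial in $s\in\mathbb R^N$. Apply Lemma 2 to each of the finitely many index sequences with $N<\rho$.

(c) Let $a_1,\dots,a_b$ be an orthonormal basis of $\mathcal S$ consisting of eigenvectors of $A$. Every product $\prod_n(I+t_nA)$ belongs to the family $I+\sum_{i=1}^bs_ia_ia_i^T$. This family has the form required by Lemma 2, with $N=b<\rho$.

(d) For almost every $\mathcal U$, we have $\mathcal U\cap\mathcal S=0$, and the weights $w_i=U^Tx_i$ are pairwise linearly independent. The block Oja output then also meets $\mathcal S$ trivially. Suppose a run reaches it using each vector at most once. As in (b), each step is multiplication by some $I+\eta_ix_ix_i^T$. Insert steps with $\eta_i=0$ for the unused vectors, and relabel the vectors in order of use.

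The product of the steps is $I+XCX^T$, where $C$ is lower triangular with $C_{ii}=\eta_i$ and $C_{21}=\eta_1\eta_2\,x_1^Tx_2$. The argument leading to (9), with $B=tI$, gives $CW^T=tW^T$. The first row of this equation gives $\eta_1=t$. The second row then gives

$$t\eta_2\,(x_1^Tx_2)\,w_1+(\eta_2-t)\,w_2=0 .$$

Since $w_1$ and $w_2$ are independent, $\eta_2=t$ and $t^2x_1^Tx_2=0$. This contradicts the hypothesis on $X$. $\square$
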